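# The Power of 2d+2 Evaluations in Stochastic Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic zeroth-order convex optimization (SZCO) in $\mathbb R^d$ when the objective grows linearly away from its minimizers. Two evaluations of each random sample are known to give essentially linear convergence. We ask whether more evaluations per sample can give a faster kind of convergence, and we show that the threshold is exactly $2d+2$. With $2\le m\le 2d+1$ evaluations per sample, the minimax number of samples is $\Theta(\log(1/\epsilon))$. With any fixed $m\ge 2d+2$, it is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$. When the objective is a cone, the gap is much wider: $2d+1$ evaluations still require $\Omega(\log(1/\epsilon))$ samples, while $2d+2$ evaluations reach any accuracy with a number of samples independent of $\epsilon$. The algorithms do not need the optimal value, a unique minimizer, or a minimizer shared by the samples.

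## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\Omega} f(x)\triangleq\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex and every $f(\cdot;\xi)$ is convex. In each iteration a fresh sample $\xi$ is drawn, and the algorithm sees only the values of $f(\cdot;\xi)$ at $m$ points of its choice.

[Yu *et al.*, 2018] analyzed $m=1$ and $m=2$ under a local error bound (LEB) condition with exponent $\theta$. Their two bounds are furthest apart in kind at $\theta=1$. One evaluation per sample gives $\widetilde O(d^2/\epsilon^2)$ iterations, while two give $\widetilde O(d^2\log(1/\epsilon))$. Is there a second transition at some larger $m$?

One might expect none. Two evaluations already match the dependence on $\epsilon$ of stochastic subgradient methods, and $d+1$ evaluations recover a whole sample gradient. Nevertheless a second transition exists, and it occurs well after $d+1$.

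**Our Contributions.** We determine the order in $\epsilon$ of the sample complexity for every $m\ge2$ and every dimension (Table 1).

The threshold has a simple source. At most scales, a typical sample is close to a cone with its apex at a minimizer $x_*$ of $f$, even though $x_*$ need not minimize that sample. The height $f(x_*;\xi)$ of the apex is random and unknown. Subtracting two tangent planes of the *same* sample cancels this height and leaves an almost noiseless linear equation for $x_*$. Two tangent planes cost $2d+2$ evaluations. We turn this observation into a superlinearly convergent algorithm, and we prove that nothing can replace it with one evaluation fewer.

Table 1: Sample complexity under the LEB condition with $\theta=1$. The $\Theta$-bounds are for fixed $d$, $m$ and problem constants.

| evaluations per sample | source | all problems | conic problems |
|---|---|---|---|
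| $m=1$ | [Yu *et al.*, 2018] | $\widetilde O(d^2/\epsilon^2)$ | same |
| $m=2$ | [Yu *et al.*, 2018] | $\widetilde O(d^2\log\frac1\epsilon)$ | same |
| $2\le m\le 2d+1$ | Theorem 1 | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon)$ |
| $m\ge 2d+2$ | Theorem 2 | $\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$ | $\Theta(1)$ |

**Related Work.** Multi-point feedback was studied by [Agarwal *et al.*, 2010], including the case $m=d+1$. [Duchi *et al.*, 2015] obtained rates of order $\sqrt{d/(mn)}$ from $n$ samples for $2\le m\le d$, so extra evaluations improve only the dimension factor there.

For $\theta=1$, restarted stochastic first-order methods converge linearly up to logarithmic factors [Xu *et al.*, 2017; Davis *et al.*, 2019]. Theorem 2 improves on their dependence on $\epsilon$ while using only function values. When whole sample functions are available, sample average approximation can solve piecewise linear problems exactly [Shapiro and Homem-de-Mello, 2000].

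The closest algorithm is that of [Charisopoulos and Davis, 2022]. It converges superlinearly on sharp semismooth problems, given a deterministic first-order oracle and the optimal value. We borrow their ideas of collecting linear equations from tangent planes and of keeping a linearly convergent fallback. Their equations are unavailable here, since they would require the value $f(x_*;\xi)$.

We also use backtracking from noisy search [Feige *et al.*, 1994], the determinant argument from linear bandits [Dani *et al.*, 2008], and the counting of bad scales by a monotone quantity [Cheeger, 2012]. We know of no earlier work that identifies the threshold $2d+2$.

## 2 Notations and Preliminaries

Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball. The set $\Omega$ is known, has nonempty interior, and has diameter $r_0$. Let $f_*$ be the optimal value of Eq. (1), let $\Omega_*$ be its solution set, and let $D(x)=\operatorname{dist}(x,\Omega_*)$.

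**Assumption 1.** *Every $f(\cdot;\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $f$ is finite. The LEB condition holds with $\theta=1$, that is, $D(x)\le c\,(f(x)-f_*)$ on $\Omega$. The constants $G$ and $c$ are known, and $Gc>1$.*

As in [Yu *et al.*, 2018], sample values are exact and queries may lie outside $\Omega$. An algorithm *succeeds* if it returns $\hat x\in\Omega$ with $f(\hat x)-f_*\le\epsilon$. Let $n_m(\epsilon)$ be the least number of samples with which some randomized algorithm, making $m$ evaluations per sample, succeeds with probability at least $3/4$ on every problem satisfying Assumption 1. Our algorithms choose the $m$ points simultaneously. Our lower bounds allow each point to depend on earlier values of the same sample.

### 2.1 Local Error Bound (LEB) Condition

An exact penalty makes the error bound global. Put $\kappa=3Gc$ and

$$\phi(x;\xi)=\frac{f(x;\xi)+2G\operatorname{dist}(x,\Omega)}{3G},\qquad F=\mathbb E_\xi\phi,\qquad F_*=\frac{f_*}{3G}.$$

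Each $\phi(\cdot;\xi)$ is convex and 1-Lipschitz. Comparing $x$ with its projection onto $\Omega$ gives

$$F(x)-F_*\ge D(x)/\kappa\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

**Definition 1.** *A problem is conic if $f(x)=f_*+h(x-x_*)$ on $\mathbb R^d$, where $x_*\in\Omega$ and $h$ is positively homogeneous with $h(u)\ge\|u\|/c$.*

For example, take $f(x;\xi)=|\langle a,x-x_*\rangle|+\langle v,x\rangle+b$, where $\xi=(a,v,b)$ is bounded, $\mathbb Ev=0$ and $\mathbb E[aa^\top]\succ0$. This problem is conic for suitable $G$ and $c$.

For a general problem, we measure how far $F$ is from a cone at $x_*\in\Omega_*$ and scale $\rho$ by

$$\Delta(x_*,\rho)=\sup_{\|u\|\le\rho}\frac{F(x_*+2u)-2F(x_*+u)+F(x_*)}{\rho}.$$

**Lemma 1.** *Fix $x_*\in\Omega_*$, $\eta\in(0,1]$ and positive scales with $\rho_{k+1}\le\rho_k/2$. Then $\Delta(x_*,\rho_k)>\eta$ for at most $(17/\eta)^{d+1}$ indices $k$.*

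The lemmas of this section are proved in Section 5.1.

### 2.2 Noisy Gradient Estimators

Fix $\nu>0$ and a large ball $\mathcal X\supset\Omega$. A *cut* of the sample $\xi$ at $x\in\mathcal X$ is an affine function $\ell$ such that

$$\|\nabla\ell\|\le1,\qquad \ell(x)\ge\phi(x;\xi)-\nu,\qquad \ell\le\phi(\cdot;\xi)\ \text{ on }\mathcal X.$$

**Lemma 2.** *For any $\nu,p>0$, a cut at $x$ can be computed with probability at least $1-p$ from $d+1$ simultaneous evaluations.*

In the analysis we replace each failed cut by a valid one. For small $p$, this changes the whole run with arbitrarily small probability. The choices of $\nu$, $p$ and $\mathcal X$ cost no samples, and a run uses only finitely many radii. We therefore take $\mathcal X$ to contain every point that occurs below, and $\nu$ small enough for every lemma we invoke.

The slope $g$ of a cut at $x$ from a fresh sample satisfies $\|g\|\le1$. Its mean $\bar g(x)$ satisfies

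$$F(y)\ge F(x)+\langle\bar g(x),y-x\rangle-\nu\qquad\text{for all }y\in\mathcal X.\tag{3}$$

The next two routines use only such slopes. The first is the multi-stage scheme of [Xu *et al.*, 2017; Yu *et al.*, 2018].

**Lemma 3.** *Let $z\in\Omega$, $\rho>\rho'\ge4\kappa\nu$ and $p\in(0,1/2)$. There is a routine $\mathrm{Restart}(z,\rho,\rho')$ that runs $H=\lceil\log_2(\rho/\rho')\rceil$ halvings of $O(\kappa^2\log(1/p))$ samples each and returns $z'\in\Omega\cap\mathbb B(z,2\rho)$. If $D(z)\le\rho$, then $D(z')\le\rho'$ with probability at least $1-Hp$.*

Set $N=\lceil(1200\kappa)^2\rceil$ and $\Lambda=4\kappa N$. The routine $\mathrm{Test}(z,r)$ starts at $y_1=z$ and sets $y_{t+1}=y_t-rg_t$ for $t\le N$, where $g_t$ is a fresh slope at $y_t$. It *accepts* if $\|\frac1N\sum_tg_t\|\le1/(4\kappa)$, and rejects otherwise. We call its list $y_1,\dots,y_N$ *balanced* if $\|\frac1N\sum_t\bar g(y_t)\|\le1/(2\kappa)$.

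**Lemma 4.** *Let $\nu\le r$.*

1. *If $D(z)\le r$, then Test rejects with probability at most $0.01$.*
2. *Test accepts with an unbalanced list with probability at most $0.01$.*
3. *If the list is balanced, then $D(z)\le\Lambda r$.*

## 3 Our Approach

Only one routine evaluates a sample $2d+2$ times. Put $T=\lceil1600d\kappa\rceil$ and fix $0<\alpha\le1/(800\kappa^2T)$.

---
**Algorithm 1** $\mathrm{Jump}(z,R;y_1,\dots,y_N)$

1. Set $P_0=\Omega\cap\mathbb B(z,R)$.
2. For $t=1,\dots,T$:
   - Let $w_t$ be the point of $P_{t-1}$ nearest to $z$, or $w_t=z$ if $P_{t-1}$ is empty.
   - From **one** fresh sample, compute a cut $\ell_t$ at $w_t$ and a cut $\ell'_t$ at a uniformly random entry of the list.
   - Set $P_t=\{x\in P_{t-1}:|\ell_t(x)-\ell'_t(x)|\le\alpha^2R\}$.
3. Return $w_t$ for a uniformly random $t\in\{1,\dots,T\}$.
---

**Proposition 1.** *Let $z\in\Omega$ and $\nu\le\alpha^3R$, and let the list be balanced and contained in $\mathbb B(z,R)$. Suppose that $\Delta(x_*,2R)\le\alpha^3$ for some $x_*\in\Omega_*\cap\mathbb B(z,R)$. Then Jump returns $z'$ with $D(z')\le\alpha R$ with probability at least $0.96$.*

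The cost $T$ does not depend on the contraction factor $\alpha$. Two difficulties remain. Repeating every jump often enough for a union bound would cancel the gain of $\log\log(1/\epsilon)$. Also, the scales at which $\Delta$ is large depend on which minimizer we approach. Algorithm 2 handles the first difficulty by backtracking and the second by a randomized fallback.

Let $\gamma=3\Lambda\alpha$, and assume $\gamma(1+3\Lambda)\le1$. For $k\in\mathbb Z$ put $r_k=\gamma^kr_0$ and $R_k=3\Lambda r_k$, so that $\alpha R_k=r_{k+1}$.

A *step* from a state $(z,k)$ runs $\mathrm{Test}(z,r_k)$. If the test rejects, the next state is $(z,k-1)$. If it accepts, the next state is $(z',k+1)$, where $z'$ is returned by $\mathrm{Jump}(z,R_k;\cdot)$ on the list of that test. The routine $\mathrm{Certify}(z,r)$ accepts if a majority of $S$ independent runs of $\mathrm{Test}(z,r)$ accept.

---
**Algorithm 2** Superlinear SZCO, with parameters $\alpha$, $K$ and $S$ (a multiple of 8)

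Start from any $z\in\Omega$ and $k=0$. While $k<K$, run the following stage.

1. Take $S$ steps from $(z_0,k_0)=(z,k)$, visiting $(z_1,k_1),\dots,(z_S,k_S)$.
2. If $\mathrm{Certify}(z_S,r_{k+S/2})$ accepts, set $(z,k)\leftarrow(z_S,\,k+S/2-1)$.
3. Otherwise *fall back*:
   - For each $0\le s<S$, compute $u_s=\mathrm{Restart}(z_s,\Lambda r_{k_s},r_{k+3S+1})$ with $p=e^{-S}$, and run $\mathrm{Certify}(u_s,r_{k+3S+1})$.
   - Choose $s$ uniformly among the accepted indices, if there are any, and set $z\leftarrow u_s$.
   - Set $k\leftarrow k+3S$.

Return $z$.

---

We can now state the main results. They hold for every $d\ge1$ and all $\Omega$, $G$, $c$ as in Section 2.

**Theorem 1 (Results for $m\le2d+1$).**

- *R-I: There are constants $C=C(d,Gc)$ and $s_0=s_0(\Omega)>0$ with the following property. For every $\epsilon>0$ and every algorithm that uses $n$ samples and at most $2d+1$ evaluations per sample, there is a conic problem on which it succeeds with probability at most $C^n\sqrt{2c\epsilon/s_0}$.*
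- *R-II: $n_2(\epsilon)=O(\log(1/\epsilon))$.*

*Hence $n_m(\epsilon)=\Theta(\log(1/\epsilon))$ for $2\le m\le2d+1$.*

**Theorem 2 (Results for $m\ge2d+2$).**

- *R-I: For every $\epsilon>0$, conic problems can be solved with probability at least $0.9$ from $O(\kappa(d+\kappa))$ samples.*
- *R-II: For $\epsilon\le\epsilon_0(d,G,c,r_0)$, Algorithm 2 solves every problem satisfying Assumption 1 within*
$$O\!\left(d\kappa(d+\kappa)\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
*samples, with a probability that tends to one uniformly as $\epsilon\to0$.*
- *R-III: For every fixed $m$, $n_m(\epsilon)=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.*

*The constants in R-I and R-II are absolute.*

**Remark 1:** R-II of Theorem 2 is asymptotic, and our $\epsilon_0$ is very small. R-I holds at every accuracy. R-III is a complement that uses noiseless instances; it shows that there is no further transition.

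**Remark 2:** The second transition concerns convergence in probability, and the expected error cannot detect it. Let $f(x;\xi)$ equal $G\|x-x_*\|$ with probability $1/(Gc)$ and zero otherwise. With probability $(1-1/(Gc))^n$, none of $n$ samples depends on $x_*$. So the worst-case expected error decays at most geometrically for every $m$.

**Convergence Analyses.** We prove Proposition 1 and the upper bounds here. The lower bounds are proved in Sections 5.2 and 5.3.

*Proof of Proposition 1.* We first show that $x_*$ is unlikely to be removed. Every cut $\ell$ is taken at a point $x_*+u$ with $\|u\|\le2R$. Since $\ell(x_*)=2\ell(x_*+u)-\ell(x_*+2u)$,

$$0\le\phi(x_*;\xi)-\ell(x_*)\le\phi(x_*;\xi)-2\phi(x_*+u;\xi)+\phi(x_*+2u;\xi)+2\nu.$$

The right side has mean at most $4\alpha^3R$. The two cuts of round $t$ share the term $\phi(x_*;\xi)$, so $\mathbb E|\ell_t(x_*)-\ell'_t(x_*)|\le8\alpha^3R$. Markov's inequality and a union bound give $\Pr(x_*\notin P_T)\le8\alpha T\le0.01$.

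Call round $t$ a *hit* if $\ell_t(w_t)-\ell'_t(w_t)\ge\alpha R/(5\kappa)$. Condition on the past and suppose that $\delta\triangleq D(w_t)>\alpha R$. Let $\bar w$ be the projection of $w_t$ onto $\Omega_*$, and put

$$X=\phi(w_t;\xi)-\phi(\bar w;\xi)-\langle\nabla\ell'_t,w_t-\bar w\rangle.$$

Then $\ell_t(w_t)-\ell'_t(w_t)\ge X-\nu$ and $X\le2\delta$. Eq. (2) and balancedness give $\mathbb EX\ge\delta/(2\kappa)$. Hence $X\ge\delta/(4\kappa)$ with probability at least $1/(8\kappa)$, and in that case the round is a hit.

Next we bound the number of hits. Put

$$a_t=\nabla\ell_t-\nabla\ell'_t,\qquad V_t=\alpha^4I+\sum_{s\le t}a_sa_s^\top.$$

Consider a hit with $x_*\in P_t$, and let $v=(w_t-x_*)/R$. We have $\|v\|\le2$ and $|\langle a_s,v\rangle|\le2\alpha^2$ for $s<t$, so $v^\top V_{t-1}v\le4T\alpha^4$. Also $\langle a_t,v\rangle\ge\alpha/(5\kappa)-\alpha^2\ge\alpha/(6\kappa)$. By Cauchy–Schwarz,

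$$\frac{\det V_t}{\det V_{t-1}}=1+a_t^\top V_{t-1}^{-1}a_t\ge\frac1{144\kappa^2T\alpha^2}\ge\frac1\alpha.$$

On the other hand, $\det V_T/\det V_0\le(1+4T/\alpha^4)^d\le\alpha^{-5d}$. So there are at most $5d$ hits with $x_*\in P_t$, and at most $5d+1\le6d$ hits with $x_*\in P_{t-1}$. Therefore

$$\sum_{t=1}^T\Pr\big(x_*\in P_{t-1},\ D(w_t)>\alpha R\big)\le48d\kappa\le0.03\,T.$$

The output thus fails with probability at most $0.03+0.01$. ∎

*Proof of Theorem 2, R-I.* For a conic problem we omit the penalty and use $\phi=f(\cdot;\xi)/(3G)$. Eq. (2) still holds, and $\Delta(x_*,\cdot)=0$.

Run $\mathrm{Test}(z,r_0)$ from any $z\in\Omega$. By Lemma 4, its list is balanced with probability at least $0.98$. Then run Jump with $R=3\Lambda r_0$ and $\alpha=\min\{1/(800\kappa^2T),\,\epsilon/(GR)\}$. With probability at least $0.94$ in total, $f(z')-f_*\le GD(z')\le\epsilon$. This uses $N+T$ samples. ∎

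For the other two upper bounds we analyze a sequence of steps. Call a step from $(z,k)$ *correct* if it rejects and $D(z)>r_k$, or if it accepts and $D(z')\le r_{k+1}$. Call the state $(z,k)$ *exceptional* if $D(z)\le\Lambda r_k$ and $\Delta(x_*,2R_k)>\alpha^3$ for every $x_*\in\Omega_*\cap\mathbb B(z,R_k)$.

**Lemma 5.** *Consider $S$ steps from $(z_0,k_0)$.*

1. *With probability at least $1-e^{-S/128}$, at most $S/8$ of the steps taken from non-exceptional states are incorrect.*
2. *If $D(z_0)\le r_{k_0}$ and at most $S/8$ steps are incorrect, then $D(z_S)\le r_{k_0+S/2}$.*

*Proof.* By Lemma 4 and Proposition 1, a step from a non-exceptional state is incorrect with conditional probability at most $0.01+0.01+0.04<1/16$. The Azuma–Hoeffding inequality gives the first claim.

For the second, let $j=\sup\{i\in\mathbb Z:D(z)\le r_i\}$ and $\Phi=2\min(j,k)-k$, so that $\Phi\le\min(j,k)$. A correct rejection has $j<k$ and raises $\Phi$ by one. A correct acceptance makes the new potential $k+1\ge\Phi+1$.

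Any rejection lowers $\Phi$ by at most one. After any acceptance, $D(z')\le D(z)+3\Lambda r_k\le r_{\min(j,k)-1}$, so $\Phi$ falls by at most three. Initially $\Phi=k_0$. Hence finally $j\ge\Phi\ge k_0+7S/8-3S/8$. ∎

*Proof of Theorem 1, R-II.* For $u$ uniform on the unit sphere, let

$$g=\frac{\phi(x+\nu u;\xi)-\phi(x-\nu u;\xi)}{2\nu}\,u.$$

Then $\|g\|\le1$ and $\mathbb Eg=\nabla\hat F(x)/d$, where $\hat F(x)$ is the average of $F$ over $\mathbb B(x,\nu)$ [Flaxman *et al.*, 2005]. Since $\hat F$ is convex and $F\le\hat F\le F+\nu$, Eqs. (2) and (3) hold with $F/d$ and $d\kappa$ in place of $F$ and $\kappa$. So Test and Restart can run with $m=2$.

Take $\gamma=1/(1+3\Lambda)$. In each step, replace Jump by $\mathrm{Restart}(z,\Lambda r_k,r_{k+1})$ with total failure probability at most $0.04$. The cost of a step is then independent of $\epsilon$, and the proof of Lemma 5 applies with no state counted as exceptional. A single sequence of $S=O(\log(1/\epsilon))$ steps from level $0$ reaches $D(z_S)\le\epsilon/G$ with probability at least $1-e^{-S/128}$. ∎

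*Proof of Theorem 2, R-II.* Let $L=\log(Gr_0/\epsilon)$ and choose

$$\alpha=L^{-1/(6d+6)},\qquad S=8\lceil\log^2L\rceil,\qquad K=\Big\lceil\frac L{\log(1/\gamma)}\Big\rceil=(6d+6+o(1))\frac L{\log L}.$$

The conditions on $\alpha$ hold for small $\epsilon$.

Call each of the following events a *mishap*:

- $\mathrm{Certify}(z,r)$ rejects although $D(z)\le r$, or accepts although $D(z)>\Lambda r$;
- $\mathrm{Restart}(z,\rho,\rho')$ misses its target although $D(z)\le\rho$;
- the first conclusion of Lemma 5 fails in some stage.

By Lemma 4 and Hoeffding's inequality, a call of Certify errs with probability at most $e^{-S/3}$. There are at most $K$ stages, and each Restart has $O(S\log L)$ halvings. So a mishap occurs with probability $O(KS^2\log L\cdot e^{-S/128})=o(1)$.

Suppose that no mishap has occurred so far, and that a stage starts with $D(z)\le r_k$. If it falls back, then by Lemma 5 some state $(z_s,k_s)$ with $s<S$ is exceptional. This state has $D(z_s)\le\Lambda r_{k_s}$, so its index is accepted. Because $\Lambda\gamma\le1$, both branches of the stage preserve the invariant $D(z)\le r_k$. Thus, without mishaps, the output has error at most $Gr_K\le\epsilon$.

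It remains to count fallbacks. Call a fallback *clean* if no mishap occurs before its random choice of index. Call a clean fallback *charged* if the chosen state is exceptional. We have just seen that a clean fallback is charged with conditional probability at least $1/S$. We claim that every run has at most

$$J=(17/\alpha^3)^{d+1}=17^{d+1}\sqrt L$$

charged fallbacks.

Let $z^\dagger$ be the output of the last charged fallback, and let $x_*$ be its projection onto $\Omega_*$. Consider any charged fallback, with starting level $k$ and chosen state $(z_s,k_s)$. Then $|k_s-k|<S$, and the output of this stage lies within $2\Lambda r_{k_s}$ of $z_s$.

A stage starting at level $k'$ moves the current point by at most $3\Lambda Sr_{k'-S}$. The later stages start at distinct levels $k'\ge k+3S$, and $D(z^\dagger)\le r_{k+3S}$. Using $\gamma\le1/2$ and $S\ge8$, we get

$$\|x_*-z_s\|\le2\Lambda r_{k_s}+7\Lambda Sr_{k+2S}\le(2+7S2^{-S})\Lambda r_{k_s}\le R_{k_s}.$$

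Since the state is exceptional, $\Delta(x_*,2R_{k_s})>\alpha^3$. Different charged fallbacks have different levels $k_s$, and $x_*$ is common to all of them. Lemma 1 proves the claim.

The expected number of clean fallbacks is therefore at most $SJ$. So with probability $1-o(1)$ there is no mishap and there are at most $L^{2/3}$ fallbacks. Each costs $O(\kappa^2S^3\log L)$ samples, for a total of $o(L/\log L)$.

Every stage raises $k$ by at least $S/4$, and its first two lines cost at most $S(2N+T)$ samples. These lines cost at most $(4K+S)(2N+T)$ samples in total, which is the stated order. We stop the run if it exceeds twice this budget. ∎

## 4 Conclusions

Under the LEB condition with $\theta=1$, the order of the sample complexity is the same for all $m$ from $2$ to $2d+1$. It improves at $2d+2$ and is the same for every larger fixed $m$. The threshold depends neither on the condition number $Gc>1$ nor on whether the evaluations of a sample are adaptive. We have not determined the optimal dependence of the constants on $d$ and $Gc$.

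## References

[Agarwal *et al.*, 2010] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

[Charisopoulos and Davis, 2022] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[Cheeger, 2012] J. Cheeger. Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics*, 65(12), 2012.

[Dani *et al.*, 2008] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

[Davis *et al.*, 2019] D. Davis, D. Drusvyatskiy, and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

[Duchi *et al.*, 2015] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

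[Feige *et al.*, 1994] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

[Flaxman *et al.*, 2005] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

[Nemirovski and Yudin, 1983] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Shapiro and Homem-de-Mello, 2000] A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11(1), 2000.

[Xu *et al.*, 2017] Y. Xu, Q. Lin, and T. Yang. Stochastic convex optimization: Faster local growth implies faster global convergence. In *ICML*, 2017.

[Yu *et al.*, 2018] X. Yu, I. King, M. R. Lyu, and T. Yang. A generic approach for accelerating stochastic zeroth-order convex optimization. In *IJCAI*, 2018.

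## 5 Appendix

### 5.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* For $\|v\|\le1$, the quotient $q_v(\rho)=(F(x_*+\rho v)-F_*)/\rho$ is nondecreasing in $\rho$ and lies in $[0,1]$. We have

$$\Delta(x_*,\rho)=\sup_{\|v\|\le1}2\big(q_v(2\rho)-q_v(\rho)\big),$$

and the expression under the supremum is 4-Lipschitz in $v$.

Take an $\eta/8$-net of the unit ball with at most $(17/\eta)^d$ points. If $\Delta(x_*,\rho_k)>\eta$, then some net point has $q_v(2\rho_k)-q_v(\rho_k)>\eta/4$. The intervals $(\rho_k,2\rho_k)$ are disjoint, so each net point does this for at most $4/\eta$ indices. ∎

*Proof of Lemma 2.* Write $\phi=\phi(\cdot;\xi)$ and $s=\nu/(4\sqrt d)$. Draw $x'$ uniformly from $x+[0,s]^d$. Evaluate $\phi$ at $x'$ and at $x'+he_i$ for $i\le d$, and form the forward differences $g_i$. By convexity, almost surely

$$0\le g_i-\partial_i\phi(x')\le\partial_i\phi(x'+he_i)-\partial_i\phi(x').$$

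Integrating over the $i$-th coordinate bounds the mean of the right side by $2h/s$. Let $\tilde g$ be the projection of $g$ onto the unit ball. Then $\mathbb E\|\tilde g-\nabla\phi(x')\|\le2dh/s$.

Set $\ell(y)=\phi(x')+\langle\tilde g,y-x'\rangle-\nu/2$. Since $\|x-x'\|\le\nu/4$, we have $\ell(x)\ge\phi(x)-\nu$. Moreover $\ell\le\phi$ on $\mathcal X$ whenever $\|\tilde g-\nabla\phi(x')\|(\operatorname{diam}\mathcal X+\nu)\le\nu/2$. For small $h$, Markov's inequality shows that this has probability at least $1-p$. ∎

*Proof of Lemma 3.* One halving runs $t$ projected stochastic subgradient steps on $\Omega\cap\mathbb B(z,\rho)$, starting at $z$ with step size $\rho/\sqrt t$. It returns the average $\hat x$ of the iterates $x_i$.

Suppose that the projection $\bar z$ of $z$ onto $\Omega_*$ lies in this ball. Telescoping squared distances gives $\sum_i\langle g_i,x_i-\bar z\rangle\le\rho\sqrt t$. The martingale differences $\langle\bar g(x_i)-g_i,x_i-\bar z\rangle$ are bounded by $4\rho$. By Azuma's inequality and Eqs. (2) and (3), with probability at least $1-p$,

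$$D(\hat x)\le\kappa\nu+\kappa\rho\,\frac{1+4\sqrt{2\log(1/p)}}{\sqrt t}.$$

This is at most $\rho/2$ for a suitable $t=O(\kappa^2\log(1/p))$. Repeat with radii $\rho/2,\rho/4,\dots$. The total movement is at most $2\rho$. ∎

*Proof of Lemma 4.* Let $\bar z$ be the projection of $z$ onto $\Omega_*$.

1. By Eq. (3), $\langle\bar g(y_t),y_t-\bar z\rangle\ge-\nu$. So each update raises $\mathbb E\|y_t-\bar z\|^2$ by at most $3r^2$. If $D(z)\le r$, this gives $\mathbb E\|y_{N+1}-z\|\le3r\sqrt N$, that is, $\mathbb E\|\frac1N\sum_tg_t\|\le3/\sqrt N$. Rejection has probability at most $12\kappa/\sqrt N\le0.01$.

2. Acceptance with an unbalanced list forces $\|\frac1N\sum_t(g_t-\bar g(y_t))\|>1/(4\kappa)$. This martingale average has second moment at most $1/N$, so the probability is at most $16\kappa^2/N\le0.01$.

3. We have $\|y_t-z\|\le(N-1)r$. Eq. (3) and the Lipschitz property give $F(z)-F_*\le\langle\bar g(y_t),z-\bar z\rangle+2Nr$. Averaging over $t$ and using Eq. (2) gives $D(z)/\kappa\le D(z)/(2\kappa)+2Nr$. ∎

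### 5.2 Proof of Theorem 1, R-I

**i) The instances.** Let $\xi=(b,a_1,\dots,a_M)$ have independent components, with $b$ uniform on $[-1,1]$ and each $a_j$ uniform on the unit ball. For $z\in\Omega$ put

$$\ell_j^z(x)=b+\langle a_j,x-z\rangle,\qquad f_z(x;\xi)=G\max_{j\le M}\ell_j^z(x).$$

By rotational symmetry, $f_z(x)=G\mu_M\|x-z\|$, where $\mu_M\to1$ as $M\to\infty$. Fix $M=M(d,Gc)$ with $G\mu_M\ge1/c$. These problems are conic, and success implies $\|\hat x-z\|\le\rho\triangleq c\epsilon$.

Draw $z$ uniformly from a cube $Q_0\subset\Omega$ of side $s_0$ and diameter at most one. It suffices to bound $\Pr(\|\hat x-z\|\le\rho)$ for a deterministic algorithm with $m=2d+1$. We divide all answers by $G$. The constants $C_1,C_2$ below depend only on $d$ and $M$.

**ii) Reduction to Gaussian linear measurements.** A *labelling* assigns an index in $\{1,\dots,M\}$ to each of the $nm$ queries. In the experiment belonging to a labelling, a query $x$ with label $j$ is answered by $\ell_j^z(x)$. Every true run coincides with the experiment whose labels are the maximizing indices of that run. By a union bound, at the cost of a factor $M^{nm}$, we may fix one labelling.

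We may then assume that the queries with a given sample and label are affinely independent. Indeed, a query in the affine hull of the earlier ones can be answered by interpolation. We replace it by a query outside that hull, or drop it if the hull is already $\mathbb R^d$. The resulting number $I\le nm$ of queries depends only on the labelling.

The density of $\xi$ is supported on $\{\|\xi\|^2\le M+1\}$, where it is at most $C_1$ times the standard Gaussian density. At the cost of a factor $C_1^n$, we may therefore take all samples to be standard Gaussian and bound the probability of

$$E=\{\|\hat x-z\|\le\rho,\ \text{and }\|\xi\|^2\le M+1\text{ for all }n\text{ samples}\}.$$

**iii) Comparison of likelihoods.** Consider the $i$-th query together with the earlier queries to the same sample. Let $j_0$ be a most frequent label among them. *Since $m\le2d+1$, every other label occurs at most $d$ times.* For each other label $j$ that occurs, choose a hyperplane $\{\lambda_j=0\}$ containing its query points, with $\lambda_j$ affine and $\|\nabla\lambda_j\|=1$. Let $W_i$ be the union of these hyperplanes. It is determined by the earlier answers $y_{<i}$.

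For these query points, write the vector of answers as $Y=A_z\xi$. If $z\notin W_i$, then $A_z$ has full row rank. To see this, note that $(b,a_{j_0})$ can produce any values for the label $j_0$. For each other label, the vectors $x-z$ are linearly independent, so $a_j$ can produce any values for that label.

Put $\Sigma_z=A_zA_z^\top$. For fixed $z$, adaptively chosen linear measurements leave $\xi$ Gaussian, conditioned on the observed equations. So the conditional density $q_i^z(y_i\mid y_{<i})$ is the $\mathcal N(0,\Sigma_z)$ density at $Y$, divided by its marginal density at $Y$ with the last entry removed.

By induction, $z\notin W_i$ almost surely for every $i$. Indeed, $(z,y_{<i})$ has a joint density, and $W_i$ is a null set determined by $y_{<i}$.

Call a dyadic subcube $Q$ of $Q_0$ *admissible* for $W_i$ if $\operatorname{diam}Q\le\operatorname{dist}(Q,W_i)$. For $z,z'$ in such a cube, define a linear map $U:\xi\mapsto\xi'$ by

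$$b'=b+\langle a_{j_0},z'-z\rangle,\qquad a'_j=a_j+t_j\nabla\lambda_j,\qquad t_j=\frac{\langle a_{j_0}-a_j,\,z'-z\rangle}{\lambda_j(z')}$$

for the labels $j\ne j_0$ that occur, leaving the remaining $a_j$ unchanged.

The piece $j_0$ built from $(z',\xi')$ equals $\ell_{j_0}^z$. Each other queried piece equals $\ell_j^z+t_j\lambda_j$, because both functions have slope $a'_j$ and value $b'$ at $z'$. Since $\lambda_j$ vanishes at the queries with label $j$, no answer changes. That is, $A_{z'}U=A_z$.

Admissibility gives $|t_j|\le2\|\xi\|$, and also $|b'-b|\le\|\xi\|$. So $\|U\|\le2m+1$. With $B=(2m+1)^2$, and by symmetry in $z$ and $z'$,

$$B^{-1}\Sigma_{z'}\preceq\Sigma_z\preceq B\,\Sigma_{z'}.$$

On $E$ we have $Y^\top\Sigma_z^{-1}Y\le\|\xi\|^2\le M+1$. The two Gaussian densities at $Y$ are therefore within a factor $B^{m/2}e^{B(M+1)/2}$ of each other. The same argument applies with the last entry removed. Thus, on $E$,

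$$q_i^z(y_i\mid y_{<i})\le C_2\,q_i^{Q}(y_i\mid y_{<i})\qquad\text{for every admissible }Q\ni z,\tag{4}$$

where $q_i^Q$ is the conditional density computed at the center of $Q$.

**iv) Summation over cubes.** For a dyadic cube $Q$ of side $s(Q)$, let $\mathcal W_i(Q)$ be the family of its maximal dyadic subcubes that are admissible for $W_i$. This Whitney decomposition partitions $Q\setminus W_i$.

A member of side $2^{-h}s(Q)$ with $h\ge1$ has an inadmissible parent. It therefore lies within distance $4\sqrt d\,2^{-h}s(Q)$ of $W_i$. The points of $Q$ within distance $t$ of one hyperplane have volume at most $2\sqrt d\,t\,s(Q)^{d-1}$. Hence there are at most $8md\,2^{h(d-1)}$ such members, and

$$\sum_{Q'\in\mathcal W_i(Q)}s(Q')^{d-1/2}\le20md\;s(Q)^{d-1/2}.\tag{5}$$

This bound also holds when $Q$ itself is admissible.

Given $z$ and the answers, let $Q_i$ be the member of $\mathcal W_i(Q_{i-1})$ that contains $z$. Apply Eq. (4) to each factor of the joint density, and then integrate over $z$. This gives

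$$\Pr(E)\le\frac{C_2^I}{s_0^d}\sum_{Q_1}\int dy_1\,q_1^{Q_1}(y_1)\cdots\sum_{Q_I}\int dy_I\,q_I^{Q_I}(y_I\mid y_{<I})\,\operatorname{vol}\big(Q_I\cap\mathbb B(\hat x,\rho)\big),$$

where $Q_i$ ranges over $\mathcal W_i(Q_{i-1})$, a family determined by $Q_{i-1}$ and $y_{<i}$.

The volume is at most $\min\{s(Q_I),2\rho\}^d\le s(Q_I)^{d-1/2}\sqrt{2\rho}$. After this substitution, work from the inside out. Each density integrates to one, and each sum is bounded by Eq. (5). So $\Pr(E)\le(20mdC_2)^{nm}\sqrt{2\rho/s_0}$.

Restoring the factors from part ii) proves the result with $C=C_1(20mdMC_2)^m$. ∎

### 5.3 Proof of Theorem 2, R-III

We use noiseless instances that are revealed one piece at a time, in the style of [Nemirovski and Yudin, 1983]. Let $q=nm$, and take a ball $\mathbb B(p_0,2\rho_0)\subset\Omega$. Put

$$\tau=\frac{G-1/c}{q+1},\qquad A=\frac{2G}\tau+2,\qquad\rho_j=\rho_0(4qA)^{-j}.$$

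Draw $p_{j+1}$ uniformly from $\mathbb B(p_j,\rho_j)$ for $0\le j\le q$, and define

$$\psi_j(x)=G\sum_{i<j}\rho_i+(G-j\tau)\|x-p_j\|,\qquad f=\max_{0\le j\le q+1}\psi_j.$$

We have $\psi_j(p_{q+1})\le\psi_{q+1}(p_{q+1})$ for all $j$, and $\psi_{q+1}$ has slope $1/c$. So Assumption 1 holds with $\Omega_*=\{p_{q+1}\}$.

Moreover, $\psi_{j+1}(x)-\psi_j(x)\le2G\rho_j-\tau\|x-p_j\|$. If $\|x-p_t\|\ge A\rho_t$, then $\|x-p_j\|\ge2G\rho_j/\tau$ for all $j\ge t$, and hence $f(x)=\max_{j\le t}\psi_j(x)$.

Now run the algorithm with its $t$-th query answered by $\max_{j\le t}\psi_j$. That query depends only on $p_0,\dots,p_{t-1}$ and the algorithm's own randomness. So it falls within $A\rho_t=\rho_{t-1}/(4q)$ of $p_t$ with probability at most $1/(4q)$. This run therefore equals the true run with probability at least $3/4$. In the same way, its output falls within $\rho_q/4$ of $p_{q+1}$ with probability at most $1/4$.

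Thus the true error exceeds $\rho_q/(4c)$ with probability at least $1/2$. Since $A=O(q)$, success with probability $3/4$ requires $q\log q=\Omega(\log(1/\epsilon))$. For fixed $m$, this is the claimed bound. ∎
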